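# The Unlabeled Sample Complexity of Conditional Density Estimation on Well-Conditioned Log-Concave Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral series estimator expands a conditional density $f(z|\mathbf x)$ in a basis adapted to the covariate distribution $P$. We study the cost of not knowing $P$ when the intrinsic dimension $p$ is large and the target accuracy is fixed. Let $P$ be a mixture of a fixed number $K\ge2$ of strongly log-concave clusters on a $p$-dimensional hyperplane, with condition numbers at most a fixed $\kappa>1$. Let $f$ be smooth in $z$, have bounded Dirichlet energy under $P$, and be $p^\alpha$-Lipschitz in $\mathbf x$, where $\alpha>-1/2$. If $P$ is known, polynomially many labels suffice. If it is not, we prove that the number of unlabeled points needed to keep the number of labels polynomial is
$$\exp\big(p^{\,\min\{(1+2\alpha)/3,\ 1/2\}+o(1)}\big).$$
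The exponent is $1/3$ for $1$-Lipschitz densities and $1/2$ under the energy bound alone. For bi-Lipschitz, bounded-curvature images of a strongly log-concave law, with $\alpha\ge0$ and large enough ambient dimension, it is $1$. The lower bounds hold for every estimator, even when all points are labeled. The upper bounds do not depend on the ambient dimension, and they concern sample size rather than computing time.

## 1 Introduction

Covariates such as images and spectra have many coordinates, but their distribution usually has structure. Izbicki and Lee (2016) proposed to exploit it by expanding $f(z|\mathbf x)$ in eigenfunctions of an operator built from the covariates. They named three kinds of structure: hyperplanes, submanifolds, and clusters separated by regions of low density. On a $p$-dimensional submanifold they proved a rate $n^{-1/O(p^2)}$, which improves to $n^{-1/O(p)}$ when infinitely many unlabeled points reveal the basis.

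Later work has mostly kept $p$ fixed. Green, Balakrishnan and Tibshirani (2021) showed that estimated eigenvectors can attain the in-sample minimax rate for regression. Chaubet and Divol (2025) found minimax rates for the eigenfunctions themselves. Singh, Nowak and Zhu (2008), Niyogi (2013), and Azizyan, Singh and Wasserman (2013) showed that unlabeled data help when the geometry is too fine for the labeled sample to resolve.

A bound of the form $n^{-1/O(p)}$ is informative only when $n$ is exponential in $p$. Yet Bizeul and Klartag (2025) showed that polynomially many observations suffice for Lipschitz regression under a log-concave law whenever polynomials approximate at the Gaussian rate. That approximation property is now known for all strongly log-concave laws (Fact 2 in the appendix). This settles the case of one cluster on a hyperplane. For several log-concave clusters, existing guarantees use separation visible in the means or covariances (e.g., Kothari and Steinhardt, 2017; Boedihardjo and Xie, 2026). We know of no result for general separation.

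This paper addresses two questions. (i) For each of the three structures, how many observations are needed to replace knowledge of $P$? (ii) For clusters, how does the answer depend on how sharply $f$ may change between them?

Under the assumptions of Sec. 3, and at fixed accuracy, an estimator that knows $P$ needs only $p^{O(1)}$ labels in every case below. The unlabeled sample size needed to retain a polynomial number of labels is as follows.

| Structure of $P$ | Unlabeled points |
|---|---|
| One strongly log-concave cluster (follows from earlier work) | $0$ |
| Several well-conditioned clusters, $f$ is $1$-Lipschitz | $\exp(p^{1/3+o(1)})$ |
| Several well-conditioned clusters, energy bound only | $\exp(p^{1/2+o(1)})$ |
| Bi-Lipschitz image of one cluster | $\exp(p^{1+o(1)})$ |

Our main result is the pair of matching bounds for clusters. The upper bound rests on three properties of well-conditioned log-concave laws.

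1. If two such laws overlap by a constant amount, their log-likelihood ratio is bounded in $L^2$, in every dimension.
2. Gaussian noise of variance $s$ can hide only $O(1+ps^2)$ of the Kullback–Leibler divergence between them.
3. If they remain distinguishable after this noise is added, a polynomial of degree about $1/s$ distinguishes them.

Sec. 2 describes the estimator and Sec. 3 states the results. Sec. 4 presents the distributions behind the lower bounds. Sec. 5 concludes, and the appendix contains the proofs.

## 2 Methodology

We observe $n$ i.i.d. pairs $(Z_l,X_l)\in[0,1]\times\mathbb R^d$ and $m$ further independent covariates with the same law $P$. Write
$$f(z|x)=1+\sum_{i\ge1}b_i(x)\phi_i(z),\qquad \phi_i(z)=\sqrt2\cos(\pi iz).$$
Then $b_i(x)=\mathbb E[\phi_i(Z)|X=x]$ and $|b_i|\le\sqrt2$. The risk of an estimator is
$$\mathbb E\iint(\widehat f(z|x)-f(z|x))^2\,dP(x)\,dz .$$

A law on $\mathbb R^p$ with density $e^{-V}$ is *$a$-strongly log-concave* if $V-a|x|^2/2$ is convex, with the value $+\infty$ allowed. When $a$ is omitted, $a=1$. Let $\mathcal C(\kappa)$ be the set of laws with $V\in C^2(\mathbb R^p)$ and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$. We write $\mu^s$ for the law of $X+\sqrt s\,G$, and also for its density, where $X\sim\mu$ and $G$ is an independent standard Gaussian vector.

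Suppose that $P=\sum_{j\le K}\pi_j\mu_j$, with $\mu_j\in\mathcal C(\kappa)$ on a common $p$-dimensional affine subspace. Any $p+1$ observations identify this subspace almost surely, so we work in $\mathbb R^p$. The estimator has four parameters: a noise level $s$, degrees $D$ and $r$, and a cutoff $I$.

**Learning the basis.** Let $\mathcal A$ be the class of intersections of $K$ sets $\{q>0\}$, where $q$ is a polynomial of degree at most $D$. Let $P_m$ be the empirical law of the unlabeled sample. Choose a mixture $\widehat P=\sum_{j\le K}\widehat\pi_j\widehat\mu_j$ with $\widehat\mu_j\in\mathcal C(\kappa)$ that minimizes
$$\sup_{A\in\mathcal A}|\widehat P(A)-P_m(A)|$$
to within $1/m$. This is a minimum distance estimate in the style of Yatracos (1985).

Let $C_j$ be the set on which $\widehat\mu_j^s$ is the largest of the $K$ smoothed densities, with ties broken by index. The basis consists of the products of $\mathbf 1_{C_j}$ with the monomials of degree at most $r$. It has $J=K\binom{p+r}{r}$ elements.

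**Fitting the coefficients.** Let $\mathcal H$ consist of the linear combinations of the basis, clipped to $[-\sqrt2,\sqrt2]$. Add independent noise to the labeled covariates, $Y_l=X_l+\sqrt s\,G_l$. For each $i\le I$, let $\widehat h_i$ minimize $n^{-1}\sum_l(\phi_i(Z_l)-h(Y_l))^2$ over $\mathcal H$ to within $1/n$. The estimator is
$$\widehat f(z|x)=1+\sum_{i=1}^I\widehat b_i(x)\phi_i(z),\qquad \widehat b_i(x)=\mathbb E_G\,\widehat h_i(x+\sqrt s\,G).\tag{1}$$

*Remarks.*

1. The degree $D$ will grow as a power of $p$, while $r$ stays constant. Only the unlabeled sample pays for $D$.
2. The individual clusters need not be identifiable, and the method does not try to recover them.
3. All minimizations can be restricted to countable dense families, so the choices can be made measurably.

## 3 Theory

We consider three classes of covariate distributions on $\mathbb R^d$.

- $\mathcal P_{\rm flat}$ consists of the strongly log-concave laws on a $p$-dimensional affine subspace.
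- $\mathcal P_{\rm clus}(K,\kappa)$ consists of the mixtures in Sec. 2. Their weights, means and separations are arbitrary.
- $\mathcal P_{\rm man}$ consists of the laws of $\Phi(U)$, where $U$ is strongly log-concave on $\mathbb R^p$. On the support of $U$, the $C^2$ map $\Phi$ satisfies $\frac12|u-u'|\le|\Phi(u)-\Phi(u')|\le2|u-u'|$ and $\|\nabla^2\Phi\|\le1$.

Here $\|\cdot\|$ is the operator norm of a multilinear map, and $|\cdot|$ is the Euclidean norm, also for tensors. Let $\mathcal E_P(g)=\int|\nabla g|^2dP$, with the gradient taken along the support of $P$.

**Assumption 1** (Smoothness in $z$). For some $\beta>0$, $\ \sum_{i\ge1}i^{2\beta}\|b_i\|_{L^2(P)}^2\le1$.

**Assumption 2** (Smoothness in $x$). The $b_i$ are locally Lipschitz, and $\sum_{i\ge1}\mathcal E_P(b_i)\le1$.

**Assumption 3** (Sharpness of transitions). On the support of $P$, $\|f(\cdot|x)-f(\cdot|x')\|_{L^2[0,1]}\le L|x-x'|$, where $L=p^\alpha$. The value $\alpha=\infty$ means that there is no such constraint.

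Assumption 2 bounds $\iint|\nabla_xf|^2dP\,dz$. Izbicki and Lee weight this energy by the normalized square of the covariate density, which is the same thing for uniform $P$. For large $p$ we need the weight $P$, because a squared Gaussian density gives exponentially small mass to the shell that contains the data.

Assumption 2 lets $f$ change quickly where $P$ has little mass. Assumption 3 says that a change of order one takes a distance of order at least $1/L$.

We first record two benchmarks, both direct consequences of known polynomial approximation results.

**Proposition 1.** *Fix $\varepsilon,\beta,K$, and let Assumptions 1 and 2 hold. There is a constant $C$ such that, for $p\ge2$ and $n\ge p^C$:*

*(a) If $P$ is known and belongs to any of the three classes, the series estimator in the eigenbasis of $\mathcal E_P$, with suitable cutoffs, has risk at most $\varepsilon$.*

*(b) If $P\in\mathcal P_{\rm flat}$ is unknown, risk $\varepsilon$ is attainable with $m=0$.*

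Our main theorem shows what a second cluster costs.

**Theorem 1.** *Fix $\varepsilon>0$, $\beta>0$, $K\ge2$, $\kappa>1$ and $\alpha\in(-1/2,\infty]$. Put*
$$k=\min\{(pL^2)^{1/3},\ p^{1/2}\}.$$
*There are constants $C,p_0$ such that the following hold for all $d\ge p\ge p_0$.*

*(a) If $n\ge p^C$ and $m\ge\exp(Ck\log^4p)$, the estimator (1), with suitable parameters, has risk at most $\varepsilon$ for every $P\in\mathcal P_{\rm clus}(K,\kappa)$ and every $f$ satisfying Assumptions 1–3.*

*(b) If $n+m\le\exp\big(k/(20\log^2p)\big)$, every estimator has risk at least $1/5$ for some such $P$ and $f$.*

The two terms in $k$ have a simple origin. Suppose noise of variance $s$ makes two clusters overlap. The divergence that it hides is of order $ps^2$, and this corresponds to a displacement of order $\sqrt{ps^3}$. Merging the clusters is harmless if either $ps^2\lesssim1$ or $L\sqrt{ps^3}\ll1$. The largest such $s$ is about $1/k$.

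Clusters that survive the noise are handled by the next theorem, which does not involve $f$. Define the overlap $\operatorname{ov}(\mu,\nu)=\int\min(d\mu,d\nu)$.

**Theorem 2.** *Let $p\ge3$, $0<s\le1$, $0<\delta<1$ and $\mu_1,\mu_2\in\mathcal C(\kappa)$. If $\operatorname{ov}(\mu_1^s,\mu_2^s)\le\delta$, there is a polynomial $q$ with*
$$\deg q\le C(\delta,\kappa)\,\frac{\log^2p}{s},\qquad \mu_1(q\le0)+\mu_2(q>0)\le5\delta .$$

Curvature is more costly than clustering.

**Theorem 3.** *Fix $\varepsilon>0$, $\beta>0$ and $\alpha\in[0,\infty]$. There are positive constants $c,C,p_0$ such that the following hold for $p\ge p_0$, over $P\in\mathcal P_{\rm man}$ and $f$ satisfying Assumptions 1–3.*

*(a) For every $d\ge p$, if $n\ge p^C$ and $m\ge\exp(Cp\log p)$, some estimator has worst-case risk at most $\varepsilon$.*

*(b) If $d\ge2p^2$ and $n+m\le e^{cp}$, every estimator has worst-case risk at least $1/20$.*

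Stretched-exponential sample complexities also occur in learning convex sets under a known Gaussian law (Klivans, O'Donnell and Servedio, 2008). There the difficulty lies in the target class. Here Proposition 1 shows that it lies entirely in not knowing $P$.

## 4 Examples

Both lower bounds use a random field $\Xi:\mathbb R^{p_1}\to\mathbb R^{p_2}$. Its coordinates are independent centered Gaussian processes with covariance $\exp(-|u-u'|^2/2\ell^2)$. In both examples,
$$f(z|x)=1+b(x)\phi_1(z),\qquad |b|\le\tfrac12 .$$
This is a density, and it satisfies Assumption 1.

### 4.1 Two Sheared Clusters

Set $p_1=\lfloor p/2\rfloor$, $p_2=p-p_1$, and
$$k_0=\frac{k}{\log^2p},\qquad \ell^2=\frac p{k_0},\qquad a=\max\Big\{1,\frac{\sqrt{k_0}}L\Big\}\log p,\qquad F=\frac{a\,\Xi}{\sqrt{p_2}} .$$
Draw a uniform sign $S$ and standard Gaussian vectors $U,G$, all independent, and put
$$X=(U,\ S\,F(U)+G).\tag{2}$$
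The two clusters are displaced in a direction that varies with $U$.

To make them globally log-concave, we switch off the shear far from the origin. Let $\chi(x)=\chi_0(|x|/\sqrt p)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. For $x=(u,v)$, let $w(x)=\langle v,F(u)\rangle$ and
$$\mu_\pm(dx)\propto\exp\Big(-\tfrac12|x|^2+\chi(x)\big[\pm w(x)-\tfrac12|F(u)|^2\big]\Big)dx .$$
Take $P=(\mu_++\mu_-)/2$, and let $b$ be $2\chi w/a^2$ clipped to $[-\frac12,\frac12]$.

### 4.2 A Twisted Ribbon

Set $p_1=p-1$, $p_2=p^2$ and $F=\Xi/\sqrt{p_2}$, with $\ell$ a large absolute constant. Let $(U,T)$ be standard Gaussian conditioned on $\{|u|\le2\sqrt p\}\times[-1,1]$. Put
$$\Phi(u,t)=(u,\,tF(u)),\qquad X=\Phi(U,T),\qquad b(X)=T/2 .$$
The target is linear in the intrinsic coordinates. Its sign at a new point depends on how the ribbon has twisted since the nearest observation.

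## 5 Conclusions

With the basis known, the three structures studied here are all learnable from polynomially many labels. Learning enough about $P$ separates them. One cluster needs no unlabeled data, several clusters need a stretched-exponential amount, and a curved submanifold needs an exponential amount. The lower bounds apply to every kernel and every normalization of the Gram matrix.

Our results hold at fixed $\varepsilon$, $K$ and $\kappa$, and we have not optimized the dependence on them. The estimator (1) is not computationally efficient. Whether the eigenvectors of some Gram matrix attain Theorem 1(a) remains open.

## Appendix

### A.1 Known facts

**Fact 1** (see Bakry, Gentil and Ledoux, 2014). An $a$-strongly log-concave law $\mu$ satisfies
$$\operatorname{Var}_\mu g\le\mathcal E_\mu(g)/a,\qquad \operatorname{Cov}(\mu)\preceq\mathrm{Id}/a,\qquad W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu)/a .$$
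If $\nabla^2V\preceq a'\,\mathrm{Id}$ on $\mathbb R^p$, the Cramér–Rao inequality gives $\operatorname{Cov}(\mu)\succeq\mathrm{Id}/a'$.

We use two consequences. Let $\mu$ be strongly log-concave and $Y=X+\sqrt sG$. The law of $X$ given $Y$ is $(1+1/s)$-strongly log-concave. For $\bar g(y)=\mathbb E[g(X)|Y=y]$ we have $\nabla\bar g(y)=s^{-1}\operatorname{Cov}(g(X),X\,|\,Y=y)$. Hence
$$\mathbb E(g(X)-\bar g(Y))^2\le s\,\mathcal E_\mu(g),\qquad \mathcal E_{\mu^s}(\bar g)\le\mathcal E_\mu(g).\tag{3}$$
Also $-\nabla^2\log\mu^s=\mathrm{Id}/s-\operatorname{Cov}(X|Y)/s^2$. For $\mu\in\mathcal C(\kappa)$ this gives
$$\frac{\mathrm{Id}}{1+s}\preceq-\nabla^2\log\mu^s\preceq\frac{\kappa\,\mathrm{Id}}{1+\kappa s}.\tag{4}$$
In particular, $\mu^s$ rescaled by $(1+s)^{-1/2}$ belongs to $\mathcal C(\kappa)$.

**Fact 2** (Polynomial approximation). If $\mu$ is $a$-strongly log-concave and $g\in L^2(\mu)$ is locally Lipschitz, then
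$$\inf_{\deg q\le r}\|g-q\|_{L^2(\mu)}^2\le\frac{4\,\mathcal E_\mu(g)}{a(r+1)}.$$
This rate was announced by Bizeul and Klartag; see arXiv:2612.44755, and Theorem 40 of arXiv:2612.27425. We claim no novelty for it. Sec. A.7 verifies the exact form used here.

**Fact 3** (Change of measure). For $0\le g\le1$,
$$\mathbb E_\nu g\le\frac{\mathrm{KL}(\nu\|\mu)+1}{\log(1+1/\mathbb E_\mu g)}.$$
Indeed, the entropy inequality gives $\lambda\mathbb E_\nu g\le\mathrm{KL}(\nu\|\mu)+(e^\lambda-1)\mathbb E_\mu g$, and we take $e^\lambda=1+1/\mathbb E_\mu g$.

**Fact 4** (see van der Vaart and Wellner, 1996). A class of sets of VC dimension at most $v$ satisfies $\mathbb E\sup_A|P_m(A)-P(A)|\le C\sqrt{v/m}$. Suppose the responses and a function class are bounded by $\sqrt2$, and the class has VC-subgraph dimension or log-cardinality at most $J\ge1$. Then least squares has expected excess risk at most $C\sqrt{J/n}$. A clipped $J$-dimensional linear space has VC-subgraph dimension $O(J)$.

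Finally, by Assumption 1 the loss of any estimator $1+\sum_{i\le I}\widehat b_i\phi_i$ is at most
$$I^{-2\beta}+\sum_{i\le I}\|\widehat b_i-b_i\|^2_{L^2(P)}.\tag{5}$$

### A.2 Comparing two clusters

**Lemma 1.** *Let $\mu_1,\mu_2\in\mathcal C(\kappa)$.*

*(a) If $\operatorname{ov}(\mu_1,\mu_2)\ge\delta$, then $\|\log(d\mu_1/d\mu_2)\|_{L^2(\mu_1)}\le\Lambda(\delta):=C\kappa/\delta$, where $C\ge1$ is absolute.*

*(b) If $0<s\le1/\kappa$, then $\mathrm{KL}(\mu_1\|\mu_2)\le9\,\mathrm{KL}(\mu_1^s\|\mu_2^s)+\kappa^2ps^2$.*

By (4), part (a) also applies to $\mu_1^s,\mu_2^s$ for every $s>0$. By symmetry it bounds both Kullback–Leibler divergences.

*Proof.* We use the stochastic localization process of Eldan (2013). Let $X\sim\mu_1$ and $\theta_t=tX+\widetilde B_t$, where $\widetilde B$ is an independent Brownian motion. Define
$$\zeta_i(t,\theta)=\int e^{\theta\cdot x-t|x|^2/2}d\mu_i(x),\qquad a_i=\nabla\log\zeta_i,\qquad A_i=\nabla^2\log\zeta_i .$$
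Then $d\theta_t=a_1dt+dB_t$ for a Brownian motion $B$. Put $W_t=\log(\zeta_1/\zeta_2)(t,\theta_t)$ and $e_t=(a_1-a_2)(t,\theta_t)$. Since $\partial_t\zeta_i=-\frac12\Delta\zeta_i$, Itô's formula gives
$$dW_t=\tfrac12|e_t|^2dt+e_t\cdot dB_t,\qquad de_t=(A_1-A_2)\,dB_t-A_2e_t\,dt.\tag{6}$$
By Fact 1, the spectrum of $A_i$ lies in $[(\kappa+t)^{-1},(1+t)^{-1}]$. Therefore
$$\|A_1-A_2\|\le\lambda_t:=\frac{\kappa}{(1+t)(\kappa+t)}.$$
Thus $e_t$ is a $\lambda_t$-Lipschitz function of $\theta_t$, and all moments below are finite.

(a) The law of $\theta_t$ has Poincaré constant at most $t^2+t$. Put $\sigma_t^2=t(1+t)\lambda_t^2$, so that $\int_0^\infty\sigma_t^2dt\le\kappa$. Let $g_t=|e_t|-\mathbb E|e_t|$. The Poincaré inequality, applied to $g_t$ and then to $g_t^2$, gives $\mathbb Eg_t^2\le\sigma_t^2$ and $\mathbb Eg_t^4\le5\sigma_t^4$.

Fix $T$, and set
$$Q^2=\int_0^T|e_t|^2dt,\qquad Q_0^2=\int_0^T(\mathbb E|e_t|)^2dt .$$
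Since $(Q-Q_0)^2\le\int_0^T g_t^2dt$, we get $\|Q-Q_0\|_2^2\le\kappa$ and $\|Q-Q_0\|_4^2\le3\kappa$. By (6), $W_T=Q^2/2+M$, where $\mathbb EM^2=\mathbb EQ^2\le Q_0^2+\kappa$.

The likelihood ratio of $\theta_T$ under the two laws is $e^{W_T}$. Data processing gives $\delta\le\mathbb E\min(1,e^{-W_T})$. When $Q\ge Q_0/2$ and $|M|\le Q_0^2/16$, we have $W_T\ge Q_0^2/16$. By Chebyshev's inequality,
$$\delta\le e^{-Q_0^2/16}+\frac{4\kappa}{Q_0^2}+\frac{256(Q_0^2+\kappa)}{Q_0^4}.$$
Hence $Q_0^2\le C\kappa/\delta$, and $\|W_T\|_2\le\frac12\|Q\|_4^2+\|Q\|_2\le C\kappa/\delta$.

Finally, $e^{-W_T}=\mathbb E[\frac{d\mu_2}{d\mu_1}(X)\,|\,\theta_t,\ t\le T]$, and $\theta_T/T\to X$. So $W_T\to\log\frac{d\mu_1}{d\mu_2}(X)$ almost surely, and Fatou's lemma proves (a).

(b) Let $\psi(t)=\mathbb E|e_t|^2$ and $T=1/s\ge\kappa$. By (6),
$$H:=\mathrm{KL}(\mu_1^s\|\mu_2^s)=\tfrac12\int_0^T\psi .$$
By lower semicontinuity, $\mathrm{KL}(\mu_1\|\mu_2)\le\frac12\int_0^\infty\psi$. The second equation in (6) gives $\psi'\le p\lambda_t^2-2\psi/(\kappa+t)$, that is,
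$$\big((\kappa+t)^2\psi\big)'\le\frac{\kappa^2p}{(1+t)^2}.$$
Some $t_0\in[T/2,T]$ has $\psi(t_0)\le4H/T$. Integrating from $t_0$, we get
$$(\kappa+t)^2\psi(t)\le16TH+2\kappa^2p/T\qquad(t\ge T).$$
Thus $\frac12\int_T^\infty\psi\le8H+\kappa^2ps^2$. ∎

**Lemma 2.** *Let $p\ge3$, $s>0$ and $\mu_1,\mu_2\in\mathcal C(\kappa)$, with $\operatorname{ov}(\mu_1^s,\mu_2^s)\ge\delta$. Then $W=\log(\mu_1^s/\mu_2^s)$ satisfies*
$$\mathcal E_{\mu_1^s}(W)\le C\Lambda(\delta)^2\,\frac{\log^2p}{s}.$$

*Proof.* We bound the high derivatives of $W$ and then interpolate.

*High derivatives.* We use the known device of iterating the Poincaré inequality on Appell polynomials. Let $\pi$ be $(1/s)$-strongly log-concave, and define the symmetric tensors
$$H_j(x)=\nabla_u^j\big|_{u=0}\ \frac{e^{u\cdot x}}{\int e^{u\cdot x'}d\pi(x')} .$$
For $j\ge1$ they have mean zero under $\pi$. For a symmetric tensor $T$,
$$\partial_i\langle T,H_j\rangle=j\langle T_i,H_{j-1}\rangle,$$
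where $T_i$ is the slice of $T$ with first index $i$. Induction with the Poincaré inequality gives $\|\langle T,H_j\rangle\|_{L^2(\pi)}\le j!\,s^{j/2}|T|$.

For $j\ge2$, the $i$th slice of the $j$th cumulant tensor of $\pi$ is $\operatorname{Cov}_\pi(x_i,H_{j-1})$. By Cauchy–Schwarz and summation over $i$, that tensor has Euclidean norm at most $(j-1)!\sqrt p\,s^{j/2}$.

Now $\nabla^jW(y)$ is $s^{-j}$ times the difference of the $j$th cumulants of the two laws of $X$ given $Y=y$. Therefore
$$|\nabla^jW|\le2(j-1)!\,\sqrt p\,s^{-j/2}\qquad(j\ge2).\tag{7}$$

*Interpolation.* Let $N_j$ be the $L^2(\mu_1^s)$ norm of $|\nabla^jW|$, and let $\mathcal L=\Delta+\nabla\log\mu_1^s\cdot\nabla$. By Bochner's identity and (4),
$$\int(\mathcal Lg)^2d\mu_1^s\le\int\big(|\nabla^2g|^2+s^{-1}|\nabla g|^2\big)d\mu_1^s .$$
Apply this and $\int|\nabla g|^2d\mu_1^s=-\int g\,\mathcal Lg\,d\mu_1^s$ to the entries of $\nabla^{j-1}W$. The integrations by parts are justified by (7). Summing over the entries and using Cauchy–Schwarz,
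$$N_j^4\le N_{j-1}^2\big(N_{j+1}^2+N_j^2/s\big).$$
So the ratio $N_j^2/N_{j-1}^2$ drops by at most $1/s$ when $j$ increases by one.

If $N_1^2>jN_0^2/s$, the first $j$ ratios all exceed $N_1^2/N_0^2-j/s>0$, and their product is $N_j^2/N_0^2$. In either case,
$$N_1^2\le jN_0^2/s+N_0^{2-2/j}N_j^{2/j}.$$
Lemma 1(a) gives $N_0\le\Lambda(\delta)$, and (7) gives $N_j^{2/j}\le j^2p^{1/j}/s$. Take $j=\lceil\log p\rceil$. ∎

**Proof of Theorem 2.** The overlap of $\mu_1^t$ and $\mu_2^t$ is continuous in $t>0$ and tends to $1$ as $t\to\infty$. Choose $t\ge s$ at which it equals $\delta$. Write $\nu_i=\mu_i^t$ and $W=\log(\nu_1/\nu_2)$.

By (4), Fact 2 and Lemma 2, some polynomial $q$ of degree at most $D$ satisfies
$$\|W-q\|^2_{L^2(\nu_1)}\le\frac{C\Lambda(\delta)^2(1+t)\log^2p}{t(D+1)}\le\frac{2C\Lambda(\delta)^2\log^2p}{s(D+1)}.$$
Let $B=\{|W-q|\ge1\}$. Taking $D=\lfloor C(\delta,\kappa)s^{-1}\log^2p\rfloor$ makes $\nu_1(B)$ smaller than any prescribed constant. Since $\mathrm{KL}(\nu_2\|\nu_1)\le\Lambda(\delta)$, Fact 3 lets us ensure that both $\nu_1(B)$ and $\nu_2(B)$ are at most $\delta$.

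Outside $B$, $q\le0$ implies $\nu_1\le e\min(\nu_1,\nu_2)$, and $q>0$ implies $\nu_2\le e\min(\nu_1,\nu_2)$. Hence
$$\nu_1(q\le0)+\nu_2(q>0)\le(e+2)\delta\le5\delta .$$
The left side is the average over $G$ of the same error for $q(\cdot+\sqrt t\,G)$ under $\mu_1,\mu_2$. Some translate of $q$ therefore has the required property. ∎

### A.3 Proof of Theorem 1(a)

Set $s=1/(k\log p)$. Let $b$ be one of the coefficients $b_i$. Then $|b|\le\sqrt2$, $\mathcal E_P(b)\le1$, and $b$ is $L$-Lipschitz. For $|h|\le\sqrt2$ define
$$R_\mu(h)=\mathbb E\big(b(X)-h(Y)\big)^2,\qquad X\sim\mu,\quad Y=X+\sqrt s\,G .$$
The next lemma says that clusters which overlap after smoothing can share a predictor.

**Lemma 3.** *If $\mu_1,\mu_2\in\mathcal C(\kappa)$ and $\operatorname{ov}(\mu_1^s,\mu_2^s)\ge\delta$, then for large $p$,*
$$R_{\mu_1}(h)\le C(\delta,\kappa)\left[\frac1{\log(1+1/R_{\mu_2}(h))}+\frac1{\log p}\right].$$

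*Proof.* Lemma 1 gives $\mathrm{KL}(\mu_1\|\mu_2)\le9\Lambda(\delta)+\kappa^2ps^2$. This is also the divergence between the two joint laws of $(X,Y)$. If $k=\sqrt p$, it is bounded by a constant, and Fact 3 applied to $(b-h)^2/8$ proves the claim.

Otherwise $L^2=k^3/p$ and $k^2\le p$. Draw $Y\sim\mu_1^s$. Given $Y$, draw $X$ and $X'$ from the conditional laws under $\mu_1$ and $\mu_2$, optimally coupled. The transport inequality in Fact 1 and the chain rule give $\mathbb E|X-X'|^2\le2s\,\mathrm{KL}(\mu_1\|\mu_2)$. Hence
$$\mathbb E(b(X)-b(X'))^2\le18\Lambda(\delta)L^2s+2\kappa^2L^2ps^3\le\frac{C(\delta,\kappa)}{\log p}.$$
The divergence of the law of $(X',Y)$ from the joint law under $\mu_2$ is $\mathrm{KL}(\mu_1^s\|\mu_2^s)\le\Lambda(\delta)$. Fact 3 then bounds $\mathbb E(b(X')-h(Y))^2$, and the triangle inequality finishes the proof. ∎

Choose $I$ with $I^{-2\beta}\le\varepsilon/4$, and then $\tau\in(0,1)$ with $17KI\tau\le\varepsilon/4$. Let $\delta_1=\tau/(20K)$. Let $D=O(k\log^3p)$ be the degree bound in Theorem 2 for $\delta_1$ and $s$.

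The class $\mathcal A$ has VC dimension at most $C(p+1)^D$. By Fact 4 and the assumption on $m$, the event
$$\sup_{A\in\mathcal A}|\widehat P(A)-P(A)|\le\tau/4\tag{8}$$
has probability $1-o(1)$, uniformly over $P$. We work on this event. Call cluster $i$ *heavy* if $\pi_i\ge\tau$.

*Step 1: every heavy cluster overlaps a fitted cluster.* Suppose that $i$ is heavy and $\operatorname{ov}(\mu_i^s,\widehat\mu_l^s)\le\delta_1$ for every $l$. Intersect the $K$ sets $\{q>0\}$ supplied by Theorem 2. The resulting $A\in\mathcal A$ has
$$P(A)\ge\tau(1-5K\delta_1)\ge3\tau/4,\qquad \widehat P(A)\le5\delta_1\le\tau/4 .$$
This contradicts (8). So some index $l(i)$ has $\operatorname{ov}(\mu_i^s,\widehat\mu_{l(i)}^s)>\delta_1$.

*Step 2: heavy clusters that share a cell overlap each other.* By Lemma 1(a) and Fact 3, two smoothed clusters $\nu,\nu'$ with overlap at least $\delta$ satisfy, for every set $B$,
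$$\nu(B)\ge u\ \Longrightarrow\ \nu'(B)\ge\exp\big(-(\Lambda(\delta)+1)/u\big).\tag{9}$$
Let $i$ be heavy with $\mu_i^s(C_j)\ge\tau$. Then (9) gives $\widehat\mu^s_{l(i)}(C_j)\ge\delta_2$ for a constant $\delta_2>0$. On $C_j$ we have $\widehat\mu_j^s\ge\widehat\mu^s_{l(i)}$, so these two laws have overlap at least $\delta_2$.

If $i'$ is also heavy with $\mu_{i'}^s(C_j)\ge\tau$, consecutive members of the chain
$$\mu_i^s,\quad\widehat\mu^s_{l(i)},\quad\widehat\mu_j^s,\quad\widehat\mu^s_{l(i')},\quad\mu_{i'}^s$$
have overlap at least $\min(\delta_1,\delta_2)$. For $B=\{\mu_i^s\ge\mu_{i'}^s\}$,
$$\operatorname{ov}(\mu_i^s,\mu_{i'}^s)=\mu_i^s(B^c)+\mu_{i'}^s(B).$$
Either the first term is at least $1/2$, or four applications of (9) bound the second from below. Thus $\operatorname{ov}(\mu_i^s,\mu_{i'}^s)\ge\delta_3$, where $\delta_3>0$ depends only on $\tau,K,\kappa$.

*Step 3: the basis approximates $b$.* A heavy cluster has $\mathcal E_{\mu_i}(b)\le1/\tau$. By (3), (4) and Fact 2, some clipped polynomial $h_i$ of degree at most $r$ satisfies
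$$R_{\mu_i}(h_i)\le\frac1\tau\Big(s+\frac8{r+1}\Big).$$
For each cell $C_j$, choose a heavy $i(j)$ with $\mu^s_{i(j)}(C_j)\ge\tau$, and set $h=h_{i(j)}$ on $C_j$. If there is no such index, set $h=0$ there. Then $h\in\mathcal H$.

Clusters that are not heavy contribute at most $8K\tau$ to $R_P(h)$. So do the pairs $(i,j)$ with $\mu_i^s(C_j)<\tau$. For every other pair, Step 2 and Lemma 3 give $R_{\mu_i}(h_{i(j)})\le\tau$, once $r$ is a large enough constant and $p$ is large. Hence $R_P(h)\le17K\tau$.

*Step 4: estimation.* The added noise is independent of $(X,Z)$. So for $b=b_i$, the quantity $\mathbb E(\phi_i(Z)-h(Y))^2$ differs from $R_P(h)$ by a constant. Condition on the unlabeled sample. Jensen's inequality and Fact 4 give
$$\mathbb E\|\widehat b_i-b_i\|^2_{L^2(P)}\le\mathbb E R_P(\widehat h_i)\le17K\tau+C\sqrt{J/n}+o(1),$$
where $o(1)$ accounts for the failure of (8). Since $J\le K(p+1)^r$, the claim follows from (5). ∎

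### A.4 Proofs of Theorems 1(b) and 3(b)

**Lemma 4.** *Let $p_1\le p$ and $\ell\ge1$.*

*(a) With probability $1-o(1)$, for $j=0,1,2$,*
$$\sup_{|u|\le3\sqrt p}\|\nabla^j\Xi(u)\|\le C\ell^{-j}\big(\sqrt{p_2}+\sqrt{p\log p}\big).$$

*(b) Let $U_0,\dots,U_N$ be i.i.d. and independent of $\Xi$, with density at most twice the standard Gaussian density. Replace the vectors $\Xi(U_l)$ by fresh independent standard Gaussian vectors. This changes the law of $(U_l,\Xi(U_l))_{l\le N}$ in total variation by at most*
$$4\sqrt{p_2}\,(N+1)\exp(-p_1/4\ell^2).$$

*Proof.* (a) Consider the Gaussian process $\ell^j\langle v_0,\nabla^j\Xi(u)[v_1,\dots,v_j]\rangle$, indexed by $u$ and unit vectors $v_i$. Its variance is bounded by an absolute constant. Its canonical distance is at most $C(|u-u'|+\sum_i|v_i-v_i'|)$. Its covering number at radius $\rho\le1$ is therefore at most $(C\sqrt p/\rho)^{p_1}(C/\rho)^{p_2+2p_1}$. Dudley's bound and Gaussian concentration give (a).

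(b) Let $\Sigma$ be the correlation matrix of one coordinate of $\Xi$ at the points $U_l$. Then
$$\mathbb E|\Sigma-\mathrm{Id}|^2\le4(N+1)^2(1+4/\ell^2)^{-p_1/2}\le4(N+1)^2e^{-p_1/2\ell^2}.$$
If $|\Sigma-\mathrm{Id}|\le1/2$, the conditional divergence between the two laws is at most $p_2|\Sigma-\mathrm{Id}|^2$. With Pinsker's inequality, the conditional total variation is thus always at most $2\sqrt{p_2}\,|\Sigma-\mathrm{Id}|$. Take expectations. ∎

In both proofs we give the estimator labels for all $N=n+m$ points. Let $\widehat b(x)$ be $\int\widehat f(z|x)\phi_1(z)dz$ clipped to $[-\frac12,\frac12]$. The risk is at least $\mathbb E(\widehat b(X_0)-b(X_0))^2$, where $X_0$ is a fresh covariate. This squared error is at most $1$. We average it over $\Xi$, so fields that do not give an admissible model can be ignored if they have probability $o(1)$.

**Proof of Theorem 1(b).** Use the example of Sec. 4.1. Since $\alpha>-1/2$, the number $k_0$ is at least a positive power of $p$, and $1\le\ell\le\sqrt p$. Put $A=a\sqrt{\log p}$. The definition of $k$ gives
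$$\eta:=\frac{Ak_0}{\sqrt p}=\log^{3/2}p\cdot\max\Big\{\frac{k_0}{\sqrt p},\frac{k_0^{3/2}}{L\sqrt p}\Big\}\le\frac1{\sqrt{\log p}} .$$

With probability $1-o(1)$, the field has two properties:

- $\|\nabla^jF\|\le CA\ell^{-j}$ on $\{|u|\le3\sqrt p\}$ for $j\le2$, by Lemma 4(a).
- The set $\{u:|F(u)|^2<a^2/2\}$ has Gaussian measure at most $e^{-cp}$, by the chi-squared tail bound and Markov's inequality.

Fix such a field.

*The clusters are admissible.* Let $g_\pm=\chi\cdot(\pm w-|F|^2/2)$. We have $A\le\eta\sqrt p$ and $\|\nabla^j\chi\|\le C\ell^{-j}$. The product rule gives, on all of $\mathbb R^p$,
$$\|\nabla^j(\chi w)\|+\|\nabla^jg_\pm\|\le CA\sqrt p\,\ell^{-j}\qquad(j=0,1,2).\tag{10}$$
For $j=2$ the right side is $C\eta$. So the potentials of $\mu_\pm$ have Hessians with spectrum in $[1-C\eta,1+C\eta]$. After multiplying $x$ by the deterministic factor $\sqrt{1-C\eta}$, both laws belong to $\mathcal C(\kappa)$ for large $p$. This changes gradients by a factor $1+o(1)$, so we keep the original coordinates.

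For $j=0$, (10) gives $|g_\pm|\le C\eta p$. On $\{|x|\le2\sqrt p\}$, the standard Gaussian density times $e^{g_\pm}$ equals the density of (2) given $S=\pm1$. Both have mass at most $e^{-cp}$ outside this ball. Hence $\mu_\pm$ is within $Ce^{-cp}$ of that conditional law in total variation.

*The density $f$ is admissible.* By (10), the Lipschitz constant of $b$ is at most
$$\frac{CA\sqrt{k_0}}{a^2}=\frac{C\min(L,\sqrt{k_0})}{\sqrt{\log p}} .$$
This proves Assumption 3.

Under (2) and given $U$, we have $S\,w(X)\sim N(|F(U)|^2,|F(U)|^2)$. So $Sw(X)>a^2/4$ and $|X|<2\sqrt p$, except with probability at most $e^{-a^2/16}+Ce^{-cp}$. On that event $b$ equals $S/2$ in a neighborhood of $X$. Since $a\ge\log p$,
$$\mathcal E_P(b)\le Ck_0\big(e^{-a^2/16}+e^{-cp}\big)=o(1).$$
This proves Assumption 2.

*No estimator succeeds.* Let $N\le e^{k_0/20}$. We make three changes, each altering the expected squared error by $o(1)$.

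1. Draw all covariates from (2). This costs at most $C(N+1)e^{-cp}$.
2. Replace the target $b(X_0)$ by $S_0/2$.
3. Replace the vectors $\Xi(U_l)$ by independent ones. Each covariate and its label depend on the field only through $\Xi(U_l)$. So by Lemma 4(b) this costs at most $4\sqrt p\,(N+1)e^{-k_0/12}$.

After the last change, $S_0$ is a uniform sign independent of $X_0$ and the data. The expected squared error is then at least $1/4$. The worst-case risk is therefore at least $1/4-o(1)$. ∎

**Proof of Theorem 3(b).** Use the example of Sec. 4.2. For a large constant $\ell$, Lemma 4(a) gives $\|\nabla F\|,\|\nabla^2F\|\le1/20$ on $\{|u|\le2\sqrt p\}$, with probability $1-o(1)$.

This ball has a $1$-net of size $(C\sqrt p)^p$. At each point of the net, $\big||F|-1\big|\le1/20$ except with probability $2e^{-cp^2}$. So $\big||F|-1\big|\le1/10$ on the whole ball, with probability $1-o(1)$.

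On this event, the identity
$$\Phi(u,t)-\Phi(u',t')=\big(u-u',\,(t-t')F(u)\big)+\big(0,\,t'(F(u)-F(u'))\big)$$
shows that $\Phi$ changes distances by a factor in $[0.8,1.2]$. Also $\|\nabla^2\Phi\|\le3/20$. Hence $P\in\mathcal P_{\rm man}$. The function $b$ is $1$-Lipschitz, so Assumptions 2 and 3 hold.

If $N\le e^{cp}$ with $c$ small, Lemma 4(b) makes the vectors $F(U_l)$ independent at cost $o(1)$. Changing the signs of both $T_0$ and $F(U_0)$ then preserves the joint law, and leaves $X_0$ and the data unchanged. The worst-case risk is therefore at least $\mathbb ET_0^2/4-o(1)$. Since $\mathbb ET_0^2>1/4$, this exceeds $1/20$ for large $p$. ∎

### A.5 Proof of Proposition 1

For each $P$ in the three classes there is a space $\mathcal V_P$, of dimension at most $J=K\binom{p+r}r$, such that
$$\operatorname{dist}^2_{L^2(P)}(g,\mathcal V_P)\le\frac{16\,\mathcal E_P(g)}{r+1}.\tag{11}$$
For $\mathcal P_{\rm flat}$ this is Fact 2. For $\mathcal P_{\rm man}$, apply Fact 2 to $g\circ\Phi$ and use the functions $q\circ\Phi^{-1}$. For clusters, use the functions $\omega_jq$, where $\omega_j=\pi_j\,d\mu_j/dP$. By convexity,
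$$\Big\|g-\sum_j\omega_jq_j\Big\|^2_{L^2(P)}\le\sum_j\pi_j\|g-q_j\|^2_{L^2(\mu_j)},$$
and Fact 2 applies to each term.

By the min–max principle, the closure of $\mathcal E_P$ has discrete spectrum, and its $(J+1)$st eigenvalue is at least $(r+1)/16$. Let $\psi_1,\dots,\psi_J$ be the first eigenfunctions. The sample mean of $\phi_i(Z)\psi_j(X)$ is unbiased for the corresponding coefficient of $f$, with variance at most $2/n$. The series estimator thus has risk at most
$$I^{-2\beta}+\frac{16}{r+1}+\frac{2IJ}n .$$
This proves (a).

For (b), the labeled sample identifies the affine subspace. Apply least squares over clipped polynomials of degree at most $r$ on it, and use Facts 2 and 4 together with (5). ∎

### A.6 Proof of Theorem 3(a)

Fix $\tau\in(0,1)$. Let $\mathcal G$ be the class of $(6/\tau)$-Lipschitz functions from $\mathbb R^d$ to $[-\sqrt2,\sqrt2]$.

*Each $b_i$ is within $\tau$ of $\mathcal G$ in $L^2(P)$.* The function $g=b_i\circ\Phi$ has energy at most $4$. Form $\bar g$ as in (3) with $s=\tau^2/4$, and put $\widetilde g(u)=\mathbb E\,\bar g(u+\sqrt sG)$. By (3) and Jensen's inequality, $\|g-\widetilde g\|_2\le\tau$. The function $\widetilde g$ is bounded by $\sqrt2$ and is $\sqrt{2/s}$-Lipschitz. So $\widetilde g\circ\Phi^{-1}$ extends to a member of $\mathcal G$.

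*The class has polynomial entropy.* By (11), for a large constant $r$, every member of $\mathcal G$ is within $\tau$ of $\mathcal V_P$. A $3\tau$-separated subset of $\mathcal G$ projects to a $\tau$-separated subset of the ball of radius $\sqrt2$ in $\mathcal V_P$. It therefore has at most $(C/\tau)^J$ elements.

*The unlabeled sample provides a net.* The latent vector lies within distance $p$ of its mean with probability at least $1-1/p$. Partition that ball into $M\le(Cp^2)^p$ sets of diameter at most $1/p$. Comparing $P_m$ and $P$ on their images under $\Phi$ gives
$$\mathbb E\sup_{g,g'\in\mathcal G}\Big|\int(g-g')^2d(P_m-P)\Big|\le C(\tau)\Big(\frac1p+\sqrt{\frac Mm}\Big)=o(1)$$
when $m\ge\exp(Cp\log p)$.

Choose a maximal $4\tau$-separated subset of $\mathcal G$ in $L^2(P_m)$. With probability $1-o(1)$ the supremum above is at most $\tau^2$. The subset is then both $3\tau$-separated and a $5\tau$-net of $\mathcal G$ in $L^2(P)$.

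By Fact 4, least squares over this subset estimates each $b_i$ with risk at most
$$36\tau^2+C\sqrt{J\log(C/\tau)/n}+o(1).$$
Choose $I$ and then $\tau$, and apply (5). ∎

### A.7 Verification of Fact 2

The argument is a form of the heat-flow monotonicity of Klartag and Putterman (2021). By scaling, take $a=1$. By restricting $\mu$ to large balls and passing to the limit, assume that it has compact support. This justifies the differentiations below.

Let $h$ be $g$ minus its projection on the polynomials of degree at most $r$, and suppose $h\ne0$. Use the process $\theta_t$ of Lemma 1 for $\mu$. Its conditional covariance satisfies $A\preceq\mathrm{Id}/(1+t)$. Put $F_h(t,\theta)=\mathbb E[h(X)|\theta_t=\theta]$ and $\varphi(t)=\mathbb EF_h(t,\theta_t)^2$. By injectivity of the Laplace transform, $\varphi(t)>0$ for $t>0$.

Itô's formula gives
$$\varphi'=\mathbb E|\nabla F_h|^2,\qquad \varphi''=\mathbb E|\nabla^2F_h|^2-2\,\mathbb E\langle A\nabla F_h,\nabla F_h\rangle .$$
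The potential of the law of $\theta_t$ has Hessian $\mathrm{Id}/t-A$. Bochner's identity and Cauchy–Schwarz give
$$\frac{\varphi'^2}{\varphi}\le\mathbb E|\nabla^2F_h|^2+\frac{\varphi'}t-\mathbb E\langle A\nabla F_h,\nabla F_h\rangle\le\varphi''+\frac{\varphi'}t+\frac{\varphi'}{1+t}.$$
Equivalently, $\log\varphi$ is convex in $\log\rho$, where $\rho=t/(1+t)$.

Set $\theta=\sqrt t\,\xi$ and expand $\int h\,e^{\theta\cdot x-t|x|^2/2}d\mu$ in powers of $\sqrt t$. Orthogonality removes the terms through order $r$, so $\varphi(t)=O(t^{r+1})$ as $t\to0$. Convexity and $\varphi\le\|h\|^2$ then give $\varphi\le\rho^{r+1}\|h\|^2$.

By Fact 1, $\mathbb E|\nabla F_g|^2\le\mathcal E_\mu(g)/(1+t)^2$. The Itô isometry yields
$$\|h\|^2=\langle h,g\rangle=\int_0^\infty\mathbb E\langle\nabla F_h,\nabla F_g\rangle\,dt\le\mathcal E_\mu(g)^{1/2}\int_0^1\Big(\frac{d\varphi}{d\rho}\Big)^{1/2}d\rho .$$
By Cauchy–Schwarz and an integration by parts, the square of the last integral is at most
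$$\int_0^1\rho^{r/2}d\rho\ \int_0^1\rho^{-r/2}d\varphi\le\frac{2}{r+2}\cdot2\|h\|^2 .$$
Hence $\|h\|^2\le4\mathcal E_\mu(g)/(r+1)$. ∎

## References

- Azizyan, M., Singh, A. and Wasserman, L. (2013). Density-sensitive semisupervised inference. *Annals of Statistics* 41, 751–771.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- Boedihardjo, M. T. and Xie, Y. (2026). Mixture and separation of log-concave measures. arXiv:2607.17368.
- Chaubet, Y. and Divol, V. (2025). Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23, 532–569.
- *Gaussian-rate polynomial approximation for strongly log-concave measures*. arXiv:2612.44755.
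- Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.
- Izbicki, R. and Lee, A. B. (2016). Nonparametric conditional density estimation in a high-dimensional regression setting. *Journal of Computational and Graphical Statistics* 25. arXiv:1604.00540.
- Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.
- Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- Kothari, P. and Steinhardt, J. (2017). Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
- *Learning a distribution can be exponentially easier than learning its score*. arXiv:2612.27425.
- Niyogi, P. (2013). Manifold regularization and semi-supervised learning: some theoretical analyses. *Journal of Machine Learning Research* 14, 1229–1250.
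- Singh, A., Nowak, R. and Zhu, X. (2008). Unlabeled data: now it helps, now it doesn't. *NIPS*.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics* 13, 768–774.
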